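\documentclass[a4paper,oneside,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tod}{\stackrel{\mathcal L}{\to}}
\newcommand{\eqd}{\stackrel{\mathcal L}{=}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Expectile Asymptotics without Moment Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all limit distributions of the sample expectile at a fixed level, together with their exact domains of attraction. The observations are i.i.d., no moment or continuity condition is imposed, and centering and scaling are arbitrary. First, we show that a non-degenerate limit at one level forces the data into the domain of attraction of a stable law with index $0<\alpha\le2$. This condition is also sufficient, except at a single critical level when $\alpha=1$, for which we find the exact additional condition. At that level a limit may fail to exist, and the limits which do occur include an infinite-dimensional family whose members determine the distribution of the data. Finally, we give necessary and sufficient conditions for locally uniform weak convergence of the expectile process under arbitrary normalization, and identify the limit process. Examples show that all cases occur.
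\end{abstract}

\section{Introduction}
Expectiles go back to \citet{newey}, who proposed them as a least squares counterpart of quantiles. They have since become popular as risk measures, because they combine coherence with elicitability, see \citet{bellini} and \citet{ziegel}.

Throughout, $Y,Y_1,Y_2,\ldots$ are i.i.d.\ with a non-degenerate distribution function $F$, and $\hat F_n$ is the empirical distribution function. For $\tau\in(0,1)$ put
\[
 I_\tau(x,y)=\tau(y-x)^+-(1-\tau)(y-x)^-,\qquad I_\tau(x,\hat F_n)=\frac1n\sum_{k=1}^nI_\tau(x,Y_k).
\]
The sample expectile $\hat\mu_{\tau,n}$ is the unique zero of $I_\tau(\cdot,\hat F_n)$, and it is defined for every $F$. If $E|Y|<\infty$, it estimates the expectile $\mu_\tau$, the unique zero of $EI_\tau(\cdot,Y)$. We say that $\hat\mu_{\tau,n}$ {\sl has a limit law} if there are constants $A_n>0$ and $B_n\in\R$ and a non-degenerate real random variable $\eta$ with
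\begin{equation}\label{eq:limitlaw}
 (\hat\mu_{\tau,n}-B_n)/A_n\tod\eta .
\end{equation}

The basic results are due to \citet{hk}. For $EY^2<\infty$ they obtain a normal limit if $F$ is continuous at $\mu_\tau$, and a piecewise linear image of a normal variable otherwise (their Corollary 4 and Theorem 7). For continuous $F$ with $EY^2<\infty$ they prove a functional central limit theorem (Theorem 8). They also obtain a stable limit at a fixed level if $F$ is continuous at $\mu_\tau$ and attracted to a stable law with $1<\alpha<2$ (Corollary 5). All of these conditions are sufficient ones. For the sample mean, which is the case $\tau=1/2$, and for sample quantiles \citep{smirnov}, one also knows which limits are possible and exactly when each of them arises.

In this note we answer these two questions for expectiles, with no assumption on $F$. The main results are Theorem \ref{th:main} for a fixed level and Theorem \ref{th:process} for the expectile process.

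In Section \ref{sec:nec} we show that under infinite variance the sample expectile is asymptotically a fixed, in general nonlinear, function of a sample mean, and that (\ref{eq:limitlaw}) is possible only if $F$ is attracted to a stable law. In Section \ref{sec:laws} we find the exact condition for (\ref{eq:limitlaw}) and list all limits. The answer differs from that for the mean in two respects: attraction to a stable law is not always sufficient, and the limits do not form a parametric family. Section \ref{sec:process} characterizes convergence of the expectile process. Section \ref{sec:ex} contains examples, and the proofs are collected in Section \ref{sec:proofs}.

Several papers extend \citet{hk} in other directions. \citet{zh} allow atoms in the functional central limit theorem by working with the hypi-semimetric, and \citet{kz} treat dependent data and the bootstrap. Both require at least a finite second moment. \citet{dgs} consider levels tending to one, and \citet{lzw} study online estimators. Closest in spirit is \citet{ferger}, who carries Smirnov's classification over to convex M-estimators, in a setting where a population minimizer exists and the score is asymptotically normal. Here there need not be a population expectile, and the limit behaviour of the score has to be deduced from that of the estimator.

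\section{Limit laws of sample expectiles}
Let $\lambda_\tau=\min(\tau,1-\tau)$ and
\[
 w_\tau(u)=\tau(1-u)+(1-\tau)u,\qquad g_\tau(x)=\int_0^xw_\tau\big(F(y)\big)\,dy,\qquad \bar Z_{\tau,n}=I_\tau(0,\hat F_n).
\]
Thus $\bar Z_{\tau,n}$ is the mean of $n$ independent copies of $Z_\tau=\tau Y^+-(1-\tau)Y^-$. The function $g_\tau$ exists for every $F$. It is an increasing bijection of $\R$ whose difference quotients lie in $[\lambda_\tau,1]$. Since $\partial_xI_\tau(x,y)=-w_\tau(1_{\{y\le x\}})$ for $x\ne y$, in case of a finite mean we have
\begin{equation}\label{eq:gmu}
 EI_\tau(x,Y)=EZ_\tau-g_\tau(x),\qquad g_\tau(\mu_\tau)=EZ_\tau .
\end{equation}
In that case $\tau\mapsto\mu_\tau$ is continuous and strictly increasing \citep[Proposition 1]{hk}. Identities of the form (\ref{eq:gmu}) are used by \citet{hk} and \citet{zh}. Applied to $\hat F_n$ they give the following elementary bounds, in which $\Delta_n=\sup_x|\hat F_n(x)-F(x)|=O_P(n^{-1/2})$.

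\begin{prop}\label{prop:basic}
For all $n\ge1$, $\tau\in(0,1)$ and $b\in\R$,\\
(i) $\ |I_\tau(b,\hat F_n)|\le|\hat\mu_{\tau,n}-b|\le\lambda_\tau^{-1}|I_\tau(b,\hat F_n)|$,\\
(ii) $\ |g_\tau(\hat\mu_{\tau,n})-g_\tau(b)-I_\tau(b,\hat F_n)|\le\Delta_n\,|\hat\mu_{\tau,n}-b|$.
\end{prop}

\subsection{Reduction to a sample mean and necessity of stable attraction}\label{sec:nec}
If the mean is finite and one centers at $\mu_\tau$, Proposition \ref{prop:basic} with $b=\mu_\tau$ relates the sample expectile to a sum of i.i.d.\ variables. In general the centering in (\ref{eq:limitlaw}) may drift or diverge. The next result shows that the fixed choice $b=0$ nevertheless works whenever the variance is infinite.

\begin{theorem}[{\sl Reduction to a sample mean}]\label{th:reduction}
Let $EY^2=\infty$, $A_n>0$ and $B_n\in\R$. Suppose that for some $\tau_0\in(0,1)$ one of the sequences
\[
 (\hat\mu_{\tau_0,n}-B_n)/A_n,\qquad \big(\bar Z_{\tau_0,n}-g_{\tau_0}(B_n)\big)/A_n
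\]
is tight. Then both are tight,
\begin{equation}\label{eq:truncmean}
 \sqrt n\,A_n\to\infty,\qquad E\min(|Y|,nA_n)=o(\sqrt n\,A_n),
\end{equation}
and
\begin{equation}\label{eq:reduction}
 \sup_{0<\tau<1}\lambda_\tau^2\,\big|\hat\mu_{\tau,n}-g_\tau^{-1}(\bar Z_{\tau,n})\big|=o_P(A_n).
\end{equation}
\end{theorem}

We write $F\in DA(\alpha)$ if $F$ lies in the domain of attraction of an $\alpha$-stable law. Recall from \citet[XVII.5]{feller} that for $0<\alpha<2$ this holds if and only if $P(|Y|>x)$ is regularly varying with index $-\alpha$ and
\[
 P(Y>x)/P(|Y|>x)\to p\in[0,1],\qquad x\to\infty .
\]
For $\alpha=2$ it holds if and only if $x^2P(|Y|>x)=o(U(x))$, where $U(x)=E\min(Y^2,x^2)$, and then $U$ is slowly varying.

\begin{theorem}[{\sl Necessity of stable attraction}]\label{th:necessity}
If $\hat\mu_{\tau,n}$ has a limit law for some $\tau\in(0,1)$, then $F\in DA(\alpha)$ for some $\alpha\in(0,2]$.
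\end{theorem}

This does not follow by inverting the delta method in (\ref{eq:reduction}). The scale $A_n$ need not tend to zero, and $g_\tau$, viewed around $B_n$ on that scale, may have different nonlinear limits along different subsequences. We attach a L\'evy process to each such limit and show from its small-time behaviour that it is stable. A connectedness argument then shows that all subsequences lead to the same stable type.

\subsection{The limit laws and their domains of attraction}\label{sec:laws}
Let $F\in DA(\alpha)$. We define constants $c_n$ and a process $(X_\tau)_{0<\tau<1}$, writing $q=1-p$ and
\[
 \chi(x)=x\ \ (\alpha>1),\qquad \chi(x)=\max(-1,\min(x,1))\ \ (\alpha=1),\qquad \chi(x)=0\ \ (\alpha<1).
\]
\begin{itemize}
\item If $EY^2<\infty$, let $c_n=\sqrt n$, and let $X$ be the continuous centered Gaussian process with covariance $E[I_\tau(\mu_\tau,Y)I_{\tau'}(\mu_{\tau'},Y)]$.
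\item If $\alpha<2$, choose $c_n$ with $nP(|Y|>c_n)\to1$ and put
\begin{equation}\label{eq:X}
 X_\tau=\tau S_+-(1-\tau)S_- .
\end{equation}
Here $S_+$ and $S_-$ are independent with characteristic functions $e^{p\psi}$ and $e^{q\psi}$, where
\[
 \psi(z)=\int_0^\infty\big(e^{izx}-1-iz\chi(x)\big)\,\alpha x^{-\alpha-1}\,dx .
\]
\item If $\alpha=2$ and $EY^2=\infty$, choose $c_n$ with $nU(c_n)/c_n^2\to1$, and let $p(x)=E[\min(Y^+,x)^2]/U(x)$. If $p(x)$ has a limit $p$ as $x\to\infty$, define $X$ by (\ref{eq:X}) with independent $S_+\sim N(0,p)$ and $S_-\sim N(0,q)$. If $p(x)$ has no limit, we call $F$ {\sl unbalanced}.
\end{itemize}
Every other $F\in DA(\alpha)$ is called {\sl balanced}. Our scale is $a_n=c_n/n$, and our centering $b_{\tau,n}$ is the $\tau$-expectile of $c_n\chi(Y/c_n)$. So $b_{\tau,n}=\mu_\tau$ for $\alpha>1$ and $b_{\tau,n}=0$ for $\alpha<1$, while for $\alpha=1$ it is the expectile of $Y$ winsorized at $\pm c_n$. Winsorizing does not change $g_\tau$ on $[-c_n,c_n]$, so that in all three cases (\ref{eq:gmu}) gives
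\begin{equation}\label{eq:gb}
 g_\tau(b_{\tau,n})=\tau m_n^+-(1-\tau)m_n^-,\qquad m_n^\pm=c_nE\chi(Y^\pm/c_n).
\end{equation}
The sequence $c_n$ is regularly varying with index $1/\alpha$. In particular $c_{n+1}/c_n\to1$. For an open interval $J$, the space $C(J)$ carries the topology of locally uniform convergence.

\begin{prop}\label{prop:score}
If $F\in DA(\alpha)$ is balanced, then the processes
\[
 X_{\tau,n}=\big(g_\tau(\hat\mu_{\tau,n})-g_\tau(b_{\tau,n})\big)/a_n,\qquad 0<\tau<1,
\]
converge weakly to $X$ in $C(0,1)$. If $F$ is unbalanced, the same holds along every subsequence for which $p(c_n)$ has a limit $p$.
\end{prop}

We call $\tau$ {\sl critical} if $\alpha=1$ and $\tau=q\ne1/2$. For $\alpha=1$ a substitution gives $\psi(sz)=s\psi(z)-izs\log s$ for $s>0$, and $\psi(z)+\psi(-z)=-\pi|z|$. Hence at a critical level
\begin{equation}\label{eq:cauchy}
 X_\tau\eqd\tau(1-\tau)\Big(\pi C+\log\frac{1-\tau}{\tau}\Big),\qquad C\text{ standard Cauchy}.
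\end{equation}
Finally, for a given $\tau$, for $0\le u\le v\le1$ and for a nondecreasing right-continuous $H:\R\to[0,1]$, put
\[
 \kappa_{u,v}(x)=\frac{x^+}{w_\tau(v)}-\frac{x^-}{w_\tau(u)},\qquad G_H(x)=\int_0^xw_\tau\big(H(y)\big)\,dy,\qquad \xi_{\tau,n}=\frac{\hat\mu_{\tau,n}-b_{\tau,n}}{a_n}.
\]

\begin{theorem}[{\sl Domains of attraction}]\label{th:main}
Let $F$ be any non-degenerate distribution function and let $\tau\in(0,1)$. Then $\hat\mu_{\tau,n}$ has a limit law if and only if $F\in DA(\alpha)$ for some $\alpha\in(0,2]$ and, in case $\tau$ is critical, the distributions $\Pi_n$ of $(Y-b_{\tau,n})/a_n$ converge vaguely on $\R$, possibly to the zero measure. The limits are as follows.
\begin{itemize}
\item[(i)] Let $1<\alpha\le2$, $u=F(\mu_\tau-)$ and $v=F(\mu_\tau)$. If $F$ is balanced, then $\xi_{\tau,n}\tod\kappa_{u,v}(X_\tau)$. If $F$ is unbalanced, then $\xi_{\tau,n}/\sigma_n\tod\kappa_{u,v}(W)$, where $W\sim N(0,1)$ and $\sigma_n^2=\tau^2p(c_n)+(1-\tau)^2(1-p(c_n))$.
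\item[(ii)] If $\alpha<1$, then $\xi_{\tau,n}\tod\kappa_{0,1}(X_\tau)$.
\item[(iii)] If $\alpha=1$ and $\tau$ is not critical, then $\xi_{\tau,n}\tod X_\tau/w_\tau(u)$, where
\[
 u=\begin{cases}F(\mu_\tau),&E|Y|<\infty,\ \tau\le q,\\ F(\mu_\tau-),&E|Y|<\infty,\ \tau>q,\\ 1_{\{\tau>q\}},&E|Y|=\infty.\end{cases}
\]
\item[(iv)] Let $\tau$ be critical and $\Pi_n\to\Pi$ vaguely. If $\Pi=0$, then $w_\tau(F(b_{\tau,n}))\,\xi_{\tau,n}\tod X_\tau$. Otherwise $F(b_{\tau,n}+a_nx)\to H(x)$ at the continuity points of a non-constant nondecreasing function $H$, and $\xi_{\tau,n}\tod G_H^{-1}(X_\tau)$.
\end{itemize}
\end{theorem}

The fixed-level limit theorems of \citet{hk} are the cases $EY^2<\infty$ and $1<\alpha<2$, $u=v$, of the convergence in (i). By the theorem, a limit law at one level implies a limit law at every level, with at most one exception. Note also that in (iii) the limit is stable even if $F$ has an atom at $\mu_\tau$. The reason is that for $\tau\ne q$ the sample expectile lies on one fixed side of $\mu_\tau$ with probability tending to one.

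\vspace{2mm}\noindent{\sl Asymptotic normality}
\begin{cor}\label{cor:normal}
The convergence (\ref{eq:limitlaw}) holds with a normal limit for some $A_n,B_n$ if and only if $F\in DA(2)$ and either $\tau=1/2$ or $F$ is continuous at $\mu_\tau$. In that case $A_n=n^{-1/2}$ is possible if and only if $EY^2<\infty$.
\end{cor}
\begin{proof}
Limit laws are unique up to type. For $\alpha<2$ the limits in Theorem \ref{th:main} are bi-Lipschitz images of $X_\tau$, so they have infinite variance. For $\alpha=2$ the density of $\kappa_{u,v}(W)$ jumps at zero unless $w_\tau(u)=w_\tau(v)$. The last claim follows from (i) and (\ref{eq:truncmean}).
\end{proof}

\noindent{\sl The class of all limit laws}\\*[0.1cm]
Let $M(x)=\int_0^x\big(\tau P(Y>y)-(1-\tau)P(Y<-y)\big)\,dy$, and consider the condition that, for some $a>0$ and $m\in\R$,
\begin{equation}\label{eq:classc}
 xP(Y>x)\to a(1-\tau),\qquad xP(Y<-x)\to a\tau,\qquad M(x)\to m,\qquad x\to\infty .
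\end{equation}
Whether it holds depends only on the tails of $F$. Below, stable laws are understood to be non-degenerate. The strictly $1$-stable laws are then the Cauchy laws with arbitrary location and scale.

\begin{theorem}\label{th:list}
Let $\tau\ne1/2$. Up to increasing affine maps, the laws which occur as limits in (\ref{eq:limitlaw}) for some $F$ are exactly the following:
\begin{itemize}
\item[(a)] the laws of $\kappa_{u,v}(S)$ with $S$ strictly $\alpha$-stable, where either $1\le\alpha\le2$ and $0<u\le v<1$, or $0<\alpha\le1$ and $(u,v)=(0,1)$;
\item[(b)] the $1$-stable laws;
\item[(c)] for each $F$ satisfying (\ref{eq:classc}), the law with distribution function
\begin{equation}\label{eq:arctan}
 x\mapsto\frac12+\frac1\pi\arctan\Big(\frac{g_\tau(x)-m}{\pi a\tau(1-\tau)}+\frac1\pi\log\frac{\tau}{1-\tau}\Big).
\end{equation}
\end{itemize}
Under (\ref{eq:classc}), $\hat\mu_{\tau,n}$ itself converges in distribution to (\ref{eq:arctan}).
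\end{theorem}

From (\ref{eq:arctan}) one recovers $w_\tau\circ F$ up to a constant factor, and this factor is fixed by $w_\tau(0)=\tau$. So in class (c) the limit law of a single sample expectile determines $F$.

\subsection{Convergence of the expectile process}\label{sec:process}
For $F\in DA(\alpha)$ we define a countable set $N_F$ of exceptional levels, and for balanced $F$ a process $(\xi_\tau)_{\tau\notin N_F}$, as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l|l}
 & N_F & \xi_\tau\\ \hline
 E|Y|<\infty & \{\tau\ne1/2:\ P(Y=\mu_\tau)>0\} & X_\tau/w_\tau(F(\mu_\tau))\\
 E|Y|=\infty,\ \alpha=1 & \{\tau:\ \tau\text{ is critical}\} & X_\tau/w_\tau(1_{\{\tau>q\}})\\
 \alpha<1 & \emptyset & X_\tau^+/(1-\tau)-X_\tau^-/\tau
\end{array}
\]

\begin{theorem}\label{th:process}
Let $F$ be any non-degenerate distribution function and let $J\subset(0,1)$ be a non-empty open interval. The following are equivalent.
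\begin{itemize}
\item[(i)] There are $A_n>0$ and $B_n\in C(J)$ such that $\tau\mapsto(\hat\mu_{\tau,n}-B_n(\tau))/A_n$ converges weakly in $C(J)$ to a process which is not deterministic.
\item[(ii)] $F\in DA(\alpha)$ for some $\alpha\in(0,2]$, $F$ is balanced, and $J\cap N_F=\emptyset$.
\end{itemize}
In that case $(\xi_{\tau,n})_{\tau\in J}$ converges weakly to $(\xi_\tau)_{\tau\in J}$ in $C(J)$.
\end{theorem}

For $EY^2<\infty$, the convergence is essentially Theorem 8 in \citet{hk}. Under infinite variance the whole limit process is a function of the two variables $S_+$ and $S_-$, and under an infinite mean atoms of $F$ play no role. For $\alpha<2$ the convergence extends to the closed unit interval after weighting.

\begin{theorem}\label{th:weighted}
Let $F\in DA(\alpha)$ with $\alpha<2$ and $N_F=\emptyset$, and let $\omega\in C[0,1]$. If $\omega(0)=\omega(1)=0$, then the processes $\omega(\tau)\tau(1-\tau)\xi_{\tau,n}$ converge weakly in $C[0,1]$ to $\omega(\tau)\tau(1-\tau)\xi_\tau$, where all processes are set to zero at $0$ and $1$. If $0<p<1$, the condition on $\omega$ is also necessary for weak convergence in $C[0,1]$.
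\end{theorem}

\section{Some Examples}\label{sec:ex}
\subsection{Illustration of the critical level}\label{sec:excrit}
Fix $\tau\ne1/2$. We first note that any tails with finite mean, prescribed for large $|x|$, are compatible with
\begin{equation}\label{eq:arrange}
 \mu_\tau=0,\qquad F(0-)=u,\qquad F(0)=v,
\end{equation}
for given $0<u\le v<1$. Indeed, keep the tails outside $[-x_1,x_1]$, put mass $v-u$ at $0$, and put the remaining negative and positive mass at $-1$ and at a point $y$. The solution $y$ of $EZ_\tau=0$ tends to $(1-\tau)u/(\tau(1-v))$ as $x_1\to\infty$, so it lies in $(0,x_1)$ for large $x_1$.

Now suppose that for large $x$
\[
 P(Y>x)=(1-\tau)\,\frac{\ell(x)}{x}+h'(x),\qquad P(Y<-x)=\tau\,\frac{\ell(x)}{x},
\]
with $\ell$ and $h$ from the list below and $\gamma\in\R$. In each case these expressions eventually decrease to zero, $\ell$ is slowly varying, and $xh'(x)=o(\ell(x))$. Hence $F\in DA(1)$, the level $\tau$ is critical, and $a_n\sim\ell(c_n)$. By (\ref{eq:gb}), for large $n$,
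\[
 g_\tau(b_{\tau,n})=M(c_n)=\tau h(c_n)+\text{const}.
\]
\begin{enumerate}
\item Let $\ell(x)=\log x$ and $h=\gamma\ell$. Proposition \ref{prop:score} gives $g_\tau(\hat\mu_{\tau,n})/a_n\tod X_\tau+\tau\gamma$. Since $a_n\to\infty$, we have $g_\tau(a_nx)/a_n\to\kappa_{0,1}^{-1}(x)$, and thus $\hat\mu_{\tau,n}/a_n\tod\kappa_{0,1}(X_\tau+\tau\gamma)$.
\item Let $\ell(x)=(\log x)^{-2}$ and $h=\gamma\ell$. The mean is finite, and we impose (\ref{eq:arrange}). Then the constant vanishes and $a_n\to0$, and in the same way $\hat\mu_{\tau,n}/a_n\tod\kappa_{u,v}(X_\tau+\tau\gamma)$.
\item In the previous example take $u<v$ and $h(x)=\ell(x)\sin\log\log x$ instead. Then $b_{\tau,n}/a_n$ is bounded and does not converge, so $\Pi_n$ has vague limit points $(v-u)\delta_x$ with different $x$. Hence $\hat\mu_{\tau,n}$ has no limit law, although $E|Y|<\infty$ and the sample expectiles at all other levels have one.
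\item Let $\ell(x)=2+\sin\log\log x$ and $h=0$. Then $b_{\tau,n}$ is eventually constant, while $a_n$ has the limit points $1$ and $3$. Again there is no limit law, and here $F$ may be smooth.
\end{enumerate}

\subsection{Illustration of process convergence}
For Student's $t$-distribution with any positive number of degrees of freedom, $F$ is balanced and $N_F=\emptyset$, so the expectile process converges in $C(0,1)$. For standard Cauchy data we may take $a_n=2/\pi$. Then the limit is $\xi_\tau=X_\tau/\lambda_\tau$, and $b_{\tau,n}\sim(2\tau-1)(\pi\lambda_\tau)^{-1}\log n$ for $\tau\ne1/2$.

Next, let $F$ be continuous with $P(\pm Y>x)=x^{-2}(2\pm\sin\log\log x)$ for large $x$. Then $U(x)\sim8\log x$, so $F\in DA(2)$, but
\[
 p(x)=\tfrac12+\tfrac18(\sin\log\log x-\cos\log\log x)+o(1).
\]
Each sample expectile is asymptotically normal by Corollary \ref{cor:normal}. By Theorem \ref{th:process}, however, the expectile process has no non-deterministic limit on any interval.

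\section{Proofs}\label{sec:proofs}
Karamata's theorem is used in the form given in \citet[Propositions 1.5.8--1.5.10]{bgt}. We also need the following classical facts.
\begin{itemize}
\item[(T1)] If $V_n\tod V$ and $\rho_nV_n+\beta_n\tod V'$ with $\rho_n>0$ and non-degenerate limits, then $\rho_n\to\rho\in(0,\infty)$, $\beta_n\to\beta\in\R$ and $V'\eqd\rho V+\beta$. If $V'\eqd V$, then $\rho=1$ and $\beta=0$ \citep[VIII.2]{feller}.
\item[(T2)] For independent symmetric signs $\varepsilon_k$ and real numbers $|x_k|\le|y_k|$ we have $P(|\sum\varepsilon_kx_k|>r)\le2P(|\sum\varepsilon_ky_k|>r)$. For independent symmetric $D_k$ we have $P(\max|D_k|>r)\le2P(|\sum D_k|>r)$ \citep[Theorem 4.4, Proposition 2.3]{lt}.
\item[(T3)] Let $V_{n,1},V_{n,2},\ldots$ be i.i.d.\ for each $n$, and let $\sum_{k\le n}V_{n,k}\tod V$ along a subsequence. Then there is a L\'evy process $L$ with $L_1\eqd V$, and along this subsequence $\sum_{k\le k_n}V_{n,k}\tod L_t$ whenever $k_n/n\to t$ \citep[Chapters 15 and 16]{kallenberg}.
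\item[(T4)] If $L$ has L\'evy measure $\nu$, $x>0$ and $\nu\{x\}=0$, then $t^{-1}P(L_t>x)\to\nu(x,\infty)$ as $t\downarrow0$. If infinitely divisible laws with L\'evy measures $\nu_j$ converge weakly to the law of $L_1$, then $\nu_j(x,\infty)\to\nu(x,\infty)$. The same holds for the left tails \citep[Theorem 8.7, Corollary 8.9]{sato}.
\item[(T5)] Let $T\ge0$ be monotone and $x_j\to\infty$. If $\lim_jjT(x_jx)$ exists for a dense set of $x>0$ and is finite and positive on some interval, then $T$ is regularly varying with some index $\rho\in\R$, and the limit is a multiple of $x^\rho$ \citep[VIII.8, Lemma 3]{feller}.
\end{itemize}
When the level is fixed, we often drop the index $\tau$.

\begin{proof}[{\sl Proof of Proposition \ref{prop:basic}}]
By (\ref{eq:gmu}) applied to $\hat F_n$,
\[
 I(b,\hat F_n)=\int_b^{\hat\mu_n}w\big(\hat F_n(y)\big)\,dy .
\]
Now use $\lambda\le w\le1$ and $|w(u)-w(v)|\le|u-v|$.
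\end{proof}

\begin{proof}[{\sl Proof of Theorem \ref{th:reduction}}]
Let $C_n=nA_n$, let $(Y_k')$ be an independent copy of $(Y_k)$, and put $D_k=Y_k-Y_k'$. Set $x_n=B_n$ if the first sequence is tight and $x_n=0$ otherwise, and let
\[
 D_{k,n}=I_{\tau_0}(x_n,Y_k)-I_{\tau_0}(x_n,Y_k').
\]
Then $C_n^{-1}\sum_{k\le n}D_{k,n}$ is tight, in the first case by Proposition \ref{prop:basic}(i). We have $\lambda_{\tau_0}|D_k|\le|D_{k,n}|$, and exchanging $Y_k$ with $Y_k'$ changes the signs of both $D_k$ and $D_{k,n}$. So we may insert independent signs and apply (T2) conditionally on the data. It follows that $C_n^{-1}\sum_{k\le n}D_k$ is tight.

Let $\varphi\ge0$ be the characteristic function of $D_1$. By tightness there is a $\delta>0$ with $\varphi(z/C_n)^n\ge1/2$, and hence $n(1-\varphi(z/C_n))\le\log2$, for all $n$ and $|z|\le\delta$. Average over $z\in[0,\delta]$ and use that $1-y^{-1}\sin y$ is at least a constant multiple of $\min(y^2,1)$. This gives $E\min(D_1^2/C_n^2,1)=O(1/n)$. Therefore $C_n\to\infty$ and
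\[
 E\min(D_1^2,C_n^2)=O(nA_n^2).
\]
The left side tends to $ED_1^2=\infty$, so $\sqrt nA_n\to\infty$. Choose $K$ with $P(|Y|\le K)\ge1/2$. Restricting to the event $|Y_1'|\le K$, we obtain
\begin{equation}\label{eq:desym}
 U(C_n)\le4E\min(D_1^2,C_n^2)+4K^2=O(nA_n^2),\qquad P(|Y|>x+K)\le2P(|D_1|>x).
\end{equation}
For each $R>0$, the Cauchy--Schwarz inequality gives
\[
 E\min(|Y|,C_n)\le R+\big(P(|Y|>R)\,U(C_n)\big)^{1/2}.
\]
Dividing by $\sqrt nA_n$ and letting first $n$ and then $R$ tend to infinity proves (\ref{eq:truncmean}).

By the second part of (T2), $\max_{k\le n}|D_k|=O_P(C_n)$, that is, $\sup_nnP(|D_1|>RC_n)\to0$ as $R\to\infty$. By (\ref{eq:desym}), also $\max_{k\le n}|Y_k|=O_P(C_n)$. Hence
\[
 \frac1n\sum_{k=1}^n|Y_k|\le\max\Big(1,\max_{k\le n}\frac{|Y_k|}{C_n}\Big)\,\frac1n\sum_{k=1}^n\min(|Y_k|,C_n)=o_P(\sqrt nA_n).
\]
Proposition \ref{prop:basic} with $b=0$ now yields, simultaneously for all $\tau$,
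\[
 \lambda_\tau^2\big|\hat\mu_{\tau,n}-g_\tau^{-1}(\bar Z_{\tau,n})\big|\le\lambda_\tau\big|g_\tau(\hat\mu_{\tau,n})-\bar Z_{\tau,n}\big|\le\Delta_n|\bar Z_{\tau,n}|\le\frac{\Delta_n}n\sum_{k=1}^n|Y_k|=o_P(A_n).
\]
This is (\ref{eq:reduction}). Both sequences are tight because $g_{\tau_0}$ is bi-Lipschitz.
\end{proof}

The next lemma describes the rescalings of $g$. For $A_n>0$ and $B_n\in\R$ let
\begin{equation}\label{eq:Gn}
 G_n(x)=\frac{g(B_n+A_nx)-g(B_n)}{A_n}=\int_0^xw\big(F(B_n+A_ny)\big)\,dy,
\end{equation}
and let $\cG$ be the set of limit points of $(G_n)$ in $C(\R)$. All these functions have difference quotients in $[\lambda,1]$. So pointwise convergence of such functions implies locally uniform convergence of the functions and of their inverses.

\begin{lemma}\label{lem:rescale}
(i) Every subsequence has a further subsequence along which $F(B_n+A_nx)\to H(x)$ at all continuity points of $H$, and $G_n\to G_H$. Here either $H(x)=F(b+ax)$ with $a>0$ and $b\in\R$, or
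\begin{equation}\label{eq:step}
 H=u+(v-u)1_{[x_0,\infty)},\qquad x_0\in\R,
\end{equation}
where $u=v$, or $(u,v)=(0,1)$, or $(u,v)=(F(b-),F(b))$ for an atom $b$ of $F$. In particular, for non-constant $H$ the pair $(H(-\infty),H(\infty))$ lies in a countable set which depends only on $F$.\\
(ii) If $A_{n+1}/A_n\to1$ and $B_{n+1}-B_n=o(A_n)$, then $\cG$ is connected.
\end{lemma}
\begin{proof}
(i) We may assume that $A_n\to a\in[0,\infty]$ and $B_n\to b\in[-\infty,\infty]$. If $a=\infty$, assume also that $-B_n/A_n\to x_0\in[-\infty,\infty]$. Then $B_n+A_nx$ tends to $\infty$ for $x>x_0$ and to $-\infty$ for $x<x_0$. If $a<\infty$ and $b=\pm\infty$, then $H$ is constant. If $0<a<\infty$ and $b\in\R$, then $H(x)=F(b+ax)$. If $a=0$ and $b\in\R$, assume also that $(b-B_n)/A_n\to x_0\in[-\infty,\infty]$. Then $F(B_n+A_nx)$ tends to $F(b)$ for $x>x_0$ and to $F(b-)$ for $x<x_0$. An infinite $x_0$ gives a constant $H$. In all cases $G_n\to G_H$ by dominated convergence.

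(ii) With $\epsilon_n=(B_{n+1}-B_n)/A_n$ we have
\[
 G_{n+1}(x)=\frac{A_n}{A_{n+1}}\Big(G_n\big(\epsilon_n+xA_{n+1}/A_n\big)-G_n(\epsilon_n)\Big),
\]
so the distance between $G_n$ and $G_{n+1}$ in $C(\R)$ tends to zero. By (i), the sequence is relatively compact. If $\cG$ were the union of two disjoint non-empty compact sets, the sequence would pass infinitely often from a small neighbourhood of one to a small neighbourhood of the other. It would then have a limit point outside both sets, which is impossible.
\end{proof}

\begin{proof}[{\sl Proof of Theorem \ref{th:necessity}}]
We may assume that $EY^2=\infty$. Let (\ref{eq:limitlaw}) hold, and define $G_n$ and $\cG$ by (\ref{eq:Gn}). Put
\[
 \eta_n=\frac{g^{-1}(\bar Z_n)-B_n}{A_n},\qquad V_n=\frac{\bar Z_n-g(B_n)}{A_n}=G_n(\eta_n).
\]
By Theorem \ref{th:reduction}, $\eta_n\tod\eta$. So $(V_n)$ is tight, and its limit points in distribution are the $G(\eta)$, $G\in\cG$.

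{\sl Step 1: A L\'evy process.} Fix $G\in\cG$ and a subsequence along which $G_n\to G$. The variable $V_n$ is a sum of $n$ independent copies of $(Z-g(B_n))/(nA_n)$. By (T3) there is a L\'evy process $L$ with $L_1\eqd G(\eta)$ such that, along the subsequence and for $k_n/n\to t>0$,
\[
 \frac{A_{k_n}}{A_n}\,\eta_{k_n}+\frac{B_{k_n}-B_n}{A_n}=G_n^{-1}\Big(\frac{\bar Z_{k_n}-g(B_n)}{A_n}\Big)\tod G^{-1}(L_t/t).
\]
Since $L_t$ is non-degenerate, (T1) provides $r_t>0$ and $d_t\in\R$ with
\begin{equation}\label{eq:key}
 L_t\eqd t\,G\big((r_t\eta+d_t)/t\big),\qquad t>0 .
\end{equation}
For $k_n=n+1$ the limit above is $\eta$, so (T1) gives $A_{n+1}/A_n\to1$ and $B_{n+1}-B_n=o(A_n)$. Every subsequence contains one along which $G_n$ converges, so these two relations hold along the full sequence. By Lemma \ref{lem:rescale}(ii), $\cG$ is connected.

{\sl Step 2: The process $L$ is stable.} Let $\nu$ be the L\'evy measure and $\sigma^2$ the Gaussian variance of $L$. If $\nu=0$, then $G(\eta)$ is normal and $E\eta^2<\infty$. Suppose that $\nu\ne0$. Write $G=G_H$ as in Lemma \ref{lem:rescale}, and let
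\[
 s_\pm=\lim_{x\to\pm\infty}G(x)/x=w\big(H(\pm\infty)\big).
\]
As $t\downarrow0$ we have $L_t\to0$ in probability. Since $|G(x)|\ge\lambda|x|$, (\ref{eq:key}) shows that $r_t\eta+d_t\to0$ in probability. As $\eta$ is non-degenerate, $r_t\to0$ and $d_t\to0$. For $y>0$,
\[
 P(L_t>y)=P\big(r_t\eta>tG^{-1}(y/t)-d_t\big),\qquad tG^{-1}(y/t)-d_t\to y/s_+ .
\]
So for $0<y'<s_+x<y''$ and small $t$, the probability $P(r_t\eta>x)$ lies between $P(L_t>y'')$ and $P(L_t>y')$. The left tail is treated in the same way. By (T4), for all but countably many $x>0$,
\begin{equation}\label{eq:tails}
 t^{-1}P(r_t\eta>x)\to\nu(s_+x,\infty),\qquad t^{-1}P(r_t\eta<-x)\to\nu(-\infty,-s_-x).
\end{equation}
Apply (T5) with $x_j=1/r_{1/j}$ to the tails of $\eta$, $-\eta$ and $|\eta|$. Each of the two limits in (\ref{eq:tails}) is zero or a multiple of a power of $x$, and their sum is a non-zero multiple of a power of $x$. Hence there are $\alpha$ and $\gamma_\pm\ge0$ with $\gamma=\gamma_++\gamma_->0$ such that
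\begin{equation}\label{eq:nu}
 \nu(s_+x,\infty)=\gamma_+x^{-\alpha},\qquad\nu(-\infty,-s_-x)=\gamma_-x^{-\alpha},
\end{equation}
and $P(|\eta|>x)$ is regularly varying with index $-\alpha$. By monotonicity, (\ref{eq:tails}) and (\ref{eq:nu}) hold for all $x>0$. As $\nu$ is a L\'evy measure, $0<\alpha<2$. Enclosing a large $x$ between $x_j$ and $x_{j+1}$, where $j$ is the largest index with $x_j\le x$, we also get from (\ref{eq:tails}) that
\begin{equation}\label{eq:balance}
 P(\eta>x)/P(|\eta|>x)\to\gamma_+/\gamma,\qquad x\to\infty .
\end{equation}

To see that $\sigma=0$, let $\eta'$ be an independent copy of $\eta$ and let $z>0$. We use (\ref{eq:key}), the bound $1-\cos y\le2\min(1,y^2/4)$ and the fact that $G$ is $1$-Lipschitz, and obtain
\[
 1-e^{-t\sigma^2z^2}\le1-|Ee^{izL_t}|^2\le2E\min\big(1,z^2r_t^2(\eta-\eta')^2/4\big)\le4E\min(1,z^2r_t^2\eta^2).
\]
By Karamata's theorem and (\ref{eq:tails}), as $t\downarrow0$,
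\[
 E\min(1,z^2r_t^2\eta^2)\sim\frac2{2-\alpha}\,P(r_t|\eta|>1/z)\sim\frac{2\gamma z^\alpha}{2-\alpha}\,t .
\]
Thus $\sigma^2z^2\le8\gamma z^\alpha/(2-\alpha)$ for all $z>0$, which forces $\sigma=0$. So $G(\eta)$ is $\alpha$-stable.

{\sl Step 3: The type of $G(\eta)$ does not depend on $G$.} If $E\eta^2<\infty$, then by Step 2 every $G(\eta)$ is normal. Otherwise every $G(\eta)$ is stable with the same index $\alpha<2$, namely the tail index of $\eta$. Its type is then determined by
\[
 \theta(G)=\frac{\nu(1,\infty)}{\nu(1,\infty)+\nu(-\infty,-1)}=\frac{\gamma_+s_+^\alpha}{\gamma_+s_+^\alpha+\gamma_-s_-^\alpha}.
\]
By (\ref{eq:balance}), the ratios $\gamma_\pm/\gamma$ depend only on $\eta$. By Lemma \ref{lem:rescale}(i), $s_+/s_-$ takes only countably many values as $G$ ranges over $\cG$. Hence $\theta(\cG)$ is countable. On the other hand, $\theta$ is continuous by (T4), and $\cG$ is connected. Therefore $\theta$ is constant.

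{\sl Step 4: Conclusion.} All limit points of the tight sequence $(V_n)$ belong to one stable type, and stable laws have unique quartiles. Centered at its median and divided by its interquartile range, $V_n$ therefore converges to a stable law along the full sequence. So the law of $Z=\tau Y^+-(1-\tau)Y^-$ lies in some $DA(\alpha)$. For $\alpha<2$ this carries over to $F$, because
\[
 P(Y>x)=P(Z>\tau x),\qquad P(Y<-x)=P(Z<-(1-\tau)x),\qquad x>0 .
\]
For $\alpha=2$ we use $\lambda|Y|\le|Z|\le|Y|$, which gives
\[
 x^2P(|Y|>x)\le x^2P(|Z|>\lambda x)=o\big(E\min(Z^2,\lambda^2x^2)\big)=o(U(x)).\qedhere
\]
\end{proof}

\begin{proof}[{\sl Proof of Proposition \ref{prop:score}}]
For any distribution with finite mean, (\ref{eq:gmu}) gives
\[
 \lambda_\tau|\mu_\tau-\mu_{\tau'}|\le|EI_\tau(\mu_{\tau'},Y)|=|\tau-\tau'|\,E|Y-\mu_{\tau'}|,
\]
so expectile curves are locally Lipschitz, as observed by \citet{zh}. In particular, $X_{\tau,n}$ is continuous in $\tau$.

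Let $EY^2<\infty$ and $W_{\tau,n}=\sqrt n\,I_\tau(\mu_\tau,\hat F_n)$. On compact sets of levels, $\tau\mapsto I_\tau(\mu_\tau,y)$ is Lipschitz with constant $O(1+|y|)$, so that $E(W_{\tau,n}-W_{\tau',n})^2=O((\tau-\tau')^2)$ uniformly in $n$. By the central limit theorem and Kolmogorov's tightness criterion, $W_{\cdot,n}$ converges weakly to $X$ in $C(0,1)$. The claim follows, since $|X_{\tau,n}-W_{\tau,n}|\le\lambda_\tau^{-1}\Delta_n|W_{\tau,n}|$ by Proposition \ref{prop:basic}.

Let $EY^2=\infty$ and $S_{\pm,n}=c_n^{-1}\sum_{k\le n}(Y_k^\pm-m_n^\pm)$. The classical limit theorem for sums \citep[XVII.2 and XVII.5]{feller} gives $S_{+,n}\tod S_+$, and likewise $S_{-,n}\tod S_-$. For $\alpha<2$ its conditions follow from $nP(Y>c_nx)\to px^{-\alpha}$ and Karamata's theorem. For $\alpha=2$ and $p(c_n)\to p$ they follow from
\[
 nP(|Y|>c_nx)\to0\ \ (x>0),\qquad nc_n^{-2}\Var\min(Y^+,c_n)\to p,\qquad nc_n^{-1}E(|Y|-c_n)^+\to0 .
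\]
By (\ref{eq:gb}),
\[
 \big(\bar Z_{\tau,n}-g_\tau(b_{\tau,n})\big)/a_n=\tau S_{+,n}-(1-\tau)S_{-,n}.
\]
This is tight, so Theorem \ref{th:reduction} applies with $A_n=a_n$. It shows that $X_{\tau,n}=\tau S_{+,n}-(1-\tau)S_{-,n}+o_P(1)$, locally uniformly in $\tau$.

It remains to check that $S_{+,n}$ and $S_{-,n}$ are asymptotically independent. Fix $z_\pm\in\R$, and let $\varphi_\pm=Ee^{iz_\pm Y^\pm/c_n}$ and $\varphi=Ee^{i(z_+Y^++z_-Y^-)/c_n}$. Since $Y^+Y^-=0$, we have $\varphi=\varphi_++\varphi_--1$. Hence, by (\ref{eq:truncmean}),
\[
 |\varphi^n-\varphi_+^n\varphi_-^n|\le n\,|\varphi_+-1|\,|\varphi_--1|=O\Big(n\big(E\min(|Y|/c_n,1)\big)^2\Big)\to0 .\qedhere
\]
\end{proof}

\begin{proof}[{\sl Proof of Theorem \ref{th:main}}]
By Theorem \ref{th:necessity} we may assume that $F\in DA(\alpha)$. Let $G_{\tau,n}$ be the function (\ref{eq:Gn}) for $A_n=a_n$ and $B_n=b_{\tau,n}$. Then
\begin{equation}\label{eq:rep}
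 \xi_{\tau,n}=G_{\tau,n}^{-1}(X_{\tau,n}).
\end{equation}
If $F(b_n+a_nx)\to H(x)$ for almost all $x$ along a subsequence to which Proposition \ref{prop:score} applies, it follows that $\xi_{\tau,n}\tod G_H^{-1}(X_\tau)$ along this subsequence. This limit is non-degenerate.

(i) Here $b_n=\mu_\tau$ and $a_n\to0$. So $H=u+(v-u)1_{[0,\infty)}$ and $G_H^{-1}=\kappa_{u,v}$. In the unbalanced case, pass to subsequences along which $p(c_n)$ converges. Along these $\sigma_n^2\to\Var X_\tau>0$, and $\kappa_{u,v}$ is positively homogeneous.

(ii) Here $b_n=0$ and $a_n\to\infty$, so $H=1_{[0,\infty)}$.

(iii) For $\tau=1/2$ we have $G_{\tau,n}(x)=x/2$, so let $\tau\ne q$. Note that $\tau p-(1-\tau)q=\tau-q$ and $a_n\sim c_nP(|Y|>c_n)$. If $E|Y|=\infty$, put $e_n=\int_0^{c_n}P(|Y|>y)\,dy$. Then $e_n\to\infty$, and $a_n=o(e_n)$ by Karamata's theorem. By (\ref{eq:gb}),
\begin{equation}\label{eq:drift}
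 g_\tau(b_{\tau,n})=(\tau-q+o(1))\,e_n\qquad\text{uniformly in }\tau .
\end{equation}
So for every $x$, $b_n+a_nx$ tends to $\infty$ if $\tau>q$ and to $-\infty$ if $\tau<q$. If $E|Y|<\infty$, put $e_n=\int_{c_n}^\infty P(|Y|>y)\,dy$ instead. Then $e_n\to0$, again $a_n=o(e_n)$, and
\[
 g(b_n)-g(\mu_\tau)=-(\tau-q+o(1))\,e_n .
\]
So $b_n+a_nx$ tends to $\mu_\tau$, strictly from below if $\tau>q$ and strictly from above if $\tau<q$. In all cases $H$ is the constant $u$.

(iv) Let $\tau$ be critical. Since $c_{n+1}/c_n\to1$, we have $a_{n+1}/a_n\to1$ and
\[
 \lambda|b_{n+1}-b_n|\le\Big|\int_{c_n}^{c_{n+1}}P(|Y|>y)\,dy\Big|=o(a_n).
\]
So the set $\cG$ of limit points of $(G_{\tau,n})$ is connected, and hence it is a singleton as soon as it is countable. Along a subsequence as in Lemma \ref{lem:rescale}(i), $\Pi_n$ converges vaguely to the measure $dH$. As $\tau\ne1/2$, the function $G_H$ determines $H$, and it is linear only if $H$ is constant.

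Suppose that $\Pi_n\to\Pi$. If $\Pi=0$, then along each such subsequence $H$ is the constant $\lim F(b_n)$, and $w(F(b_n))\xi_{\tau,n}\tod X_\tau$ follows. If $\Pi\ne0$, then each $H$ is non-constant and is determined by $\Pi$ and $H(-\infty)$. By Lemma \ref{lem:rescale}(i), $\cG$ is countable. So it is a singleton, which proves (iv).

It remains to show that at a critical level a limit law forces $\Pi_n$ to converge. If there is a limit law, then by (T1) all $G^{-1}(X_\tau)$, $G\in\cG$, are of the same type. Fix $G_0=G_{H_0}\in\cG$, and let $G=G_H\in\cG$. By (\ref{eq:cauchy}) the quantile function of $X_\tau$ maps onto $\R$, so comparing quantiles gives $G_0^{-1}=\rho G^{-1}+\beta$ for some $\rho>0$ and $\beta\in\R$. Evaluation at zero gives $\beta=0$, and therefore
\[
 G(x)=G_0(\rho x),\qquad\rho=w(H(\infty))/w(H_0(\infty)).
\]
If $H_0$ is constant, then every $H$ is constant, and $\Pi_n\to0$. Otherwise no $H$ is constant, and by Lemma \ref{lem:rescale}(i) there are only countably many values of $\rho$. Then $\cG=\{G_0\}$ and $\Pi_n\to dH_0$.
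\end{proof}

\begin{proof}[{\sl Proof of Theorem \ref{th:list}}]
Under (\ref{eq:classc}) the level $\tau$ is critical, we may take $c_n=an$, and $g(b_n)=M(c_n)\to m$. By Proposition \ref{prop:score}, $g(\hat\mu_n)\tod m+aX_\tau$. Together with (\ref{eq:cauchy}), this proves convergence to (\ref{eq:arctan}).

Next we check that every limit in Theorem \ref{th:main} is on the list. For $\alpha\ne1$ the variable $X_\tau$ is strictly stable. In case (i) we have $0<u\le v<1$, because $\tau E(Y-\mu_\tau)^+=(1-\tau)E(Y-\mu_\tau)^->0$. So (i) and (ii) lead to (a). Case (iii), and case (iv) with $\Pi=0$, lead to (b).

Consider (iv) with $\Pi\ne0$. If $H$ has the form (\ref{eq:step}), then
\[
 G_H^{-1}(X_\tau)=x_0+\kappa_{u,v}\big(X_\tau-G_H(x_0)\big).
\]
Since $0<q<1$, the support of $F$ is unbounded on both sides. So either $(u,v)=(0,1)$ or $0<u<v<1$, and the law belongs to (a) with $\alpha=1$. If $H(x)=F(b+ax)$, then $a_n\to a$ and $b_n\to b$ by (T1). Thus $c_nP(|Y|>c_n)\to a$ and $M(c_n)\to g(b)$. Since $c_{n+1}/c_n\to1$ and $q=\tau$, this implies (\ref{eq:classc}), and the limit is of class (c).

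Finally, all laws in (a) and (b) occur. For $\alpha<2$, the L\'evy measure of $X_\tau$ has the tails $p\tau^\alpha x^{-\alpha}$ and $q(1-\tau)^\alpha x^{-\alpha}$, so $X_\tau$ attains every skewness as $p$ ranges over $[0,1]$. With Pareto tails, Theorem \ref{th:main}(ii) gives (a) for $\alpha<1$, and (iii) gives all $1$-stable types other than the Cauchy type. Part (i) and (\ref{eq:arrange}) give (a) for $1<\alpha\le2$, where for $\alpha=2$ we take bounded support. Examples 1 and 2 in Section \ref{sec:excrit} give (a) for $\alpha=1$, including the Cauchy type when $u=v$.
\end{proof}

\begin{proof}[{\sl Proof of Theorem \ref{th:process}}]
Let $F\in DA(\alpha)$. For $\tau\notin N_F$ let $G_\tau$ be the linear or piecewise linear function for which the table reads $\xi_\tau=G_\tau^{-1}(X_\tau)$. We claim that
\begin{equation}\label{eq:contconv}
 G_{\tau_n,n}^{-1}(z_n)\to G_\tau^{-1}(z)\qquad\text{whenever }\tau_n\to\tau\in(0,1)\setminus N_F,\ z_n\to z .
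\end{equation}
It suffices to show that $G_{\tau_n,n}\to G_\tau$ pointwise. For $\tau=1/2$ this holds because $w_{\tau_n}\to1/2$ uniformly. Let $\tau\ne1/2$. If $E|Y|<\infty$, then $a_n\to0$, $b_{\tau_n,n}\to\mu_\tau$ by (\ref{eq:gb}), and $F$ is continuous at $\mu_\tau$. If $E|Y|=\infty$ and $\alpha=1$, use (\ref{eq:drift}). If $\alpha<1$, use $b_{\tau_n,n}=0$ and $a_n\to\infty$. This proves (\ref{eq:contconv}).

(ii)$\Rightarrow$(i). By (\ref{eq:contconv}), if $x_n\to x$ in $C(J)$, then $\tau\mapsto G_{\tau,n}^{-1}(x_n(\tau))$ converges in $C(J)$ to $\tau\mapsto G_\tau^{-1}(x(\tau))$. The asserted convergence follows from (\ref{eq:rep}), Proposition \ref{prop:score} and the extended continuous mapping theorem \citep[Theorem 4.27]{kallenberg}.

(i)$\Rightarrow$(ii). Let $(\eta_\tau)_{\tau\in J}$ be the limit. By path continuity, the set of $\tau$ for which $\eta_\tau$ is non-degenerate is open and non-empty. So $F\in DA(\alpha)$ by Theorem \ref{th:necessity}, and this set contains a level $\tau_1\notin N_F$.

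If $\alpha=2$ and $EY^2=\infty$, pass to any subsequence along which $p(c_n)$ has a limit $p$, and define $X$ and $\xi$ with this $p$. By (\ref{eq:rep}), (\ref{eq:contconv}) and Proposition \ref{prop:score}, the finite-dimensional distributions of $\xi_{\cdot,n}$ on $J\setminus N_F$ converge to those of $\xi$. By (T1) at the level $\tau_1$, we have $a_n/A_n\to\rho\in(0,\infty)$. Then for each $\tau\in J\setminus N_F$ the shifts $(b_{\tau,n}-B_n(\tau))/A_n$ must converge as well, say to $\beta(\tau)$. In the sense of finite-dimensional distributions,
\begin{equation}\label{eq:fidi}
 (\eta_\tau)_{\tau\in J\setminus N_F}\eqd\big(\rho\,\xi_\tau+\beta(\tau)\big)_{\tau\in J\setminus N_F}.
\end{equation}

For $\alpha=2$ and $EY^2=\infty$ this gives
\[
 w_\tau(F(\mu_\tau))^2\,\Var\eta_\tau=\rho^2\big(p\tau^2+q(1-\tau)^2\big),\qquad\tau\in J\setminus N_F .
\]
The left side does not depend on the subsequence, and it determines $p$. So $p(c_n)$ converges. For $c_n\le x\le c_{n+1}$, the numerator and the denominator of $p(x)$ differ from their values at $c_n$ by factors in $[1,c_{n+1}^2/c_n^2]$. Hence $p(x)$ converges, and $F$ is balanced.

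Suppose that $\tau_0\in J\cap N_F$. Then $\alpha\ge1$, and $\xi_\tau=X_\tau/s(\tau)$ with $s(\tau)=w_\tau(F(\mu_\tau))$ or $s(\tau)=w_\tau(1_{\{\tau>q\}})$. In both cases $s(\tau_0-)\ne s(\tau_0+)$, where in the first case we use that $\mu_\tau$ is continuous and strictly increasing. Let $\tau'\downarrow\tau_0$ and $\tau''\uparrow\tau_0$ within $J\setminus N_F$. Then $\eta_{\tau'}-\eta_{\tau''}\to0$ almost surely, whereas
\[
 \xi_{\tau'}-\xi_{\tau''}\to X_{\tau_0}\big(1/s(\tau_0+)-1/s(\tau_0-)\big),
\]
which is non-degenerate. This contradicts (\ref{eq:fidi}).
\end{proof}

\begin{proof}[{\sl Proof of Theorem \ref{th:weighted}}]
Let $F_n^*$ be the distribution function of $c_n\chi(Y/c_n)$. The function $I_\tau(b_{\tau,n},\cdot)$ is $1$-Lipschitz and has mean zero under $F_n^*$. By Proposition \ref{prop:basic}(i),
\[
 \sup_{0<\tau<1}\tau(1-\tau)\,|\hat\mu_{\tau,n}-b_{\tau,n}|\le\int_\R|\hat F_n-F_n^*|\,dy .
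\]
We bound this Wasserstein distance by truncation, in the spirit of \citet{bgm}. Winsorizing $\hat F_n$ and $F$ at $\pm c_n$ shows that it is at most
\[
 \frac1n\sum_{k=1}^n(|Y_k|-c_n)^++\int_{-c_n}^{c_n}|\hat F_n-F|\,dy+E\big|\min(|Y|,c_n)-c_n\chi(|Y|/c_n)\big| .
\]
The sum has $O_P(1)$ non-zero terms, and the largest is $O_P(c_n)$. The integral has expectation at most $2n^{-1/2}\int_0^{c_n}P(|Y|>y)^{1/2}dy=O(a_n)$, by Karamata's theorem. The last term vanishes for $\alpha=1$ and is $O(a_n)$ otherwise, again by Karamata's theorem. Hence
\[
 \sup_{0<\tau<1}\tau(1-\tau)|\xi_{\tau,n}|=O_P(1).
\]
Also $\tau(1-\tau)|\xi_\tau|\le|S_+|+|S_-|$. If $\omega(0)=\omega(1)=0$, the suprema of the weighted processes over $[0,\delta]\cup[1-\delta,1]$ therefore tend to zero in probability as $\delta\downarrow0$, uniformly in $n$. Together with Theorem \ref{th:process} for $J=(0,1)$, this proves convergence in $C[0,1]$.

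Conversely, let $0<p<1$ and suppose that the processes converge in $C[0,1]$. The limit vanishes at $1$, so $\omega(\tau)(1-\tau)\xi_\tau\to0$ in probability as $\tau\uparrow1$. If $E|Y|=\infty$, the table gives $(1-\tau)\xi_\tau\to S_+$. If $E|Y|<\infty$, then $\mu_\tau\to\infty$, and the identity
\[
 (1-\tau)(\mu_\tau-EY)=(2\tau-1)E(Y-\mu_\tau)^+
\]
together with Karamata's theorem gives $(1-F(\mu_\tau))/(1-\tau)\to\alpha-1$, compare \citet{bellini}. Hence $(1-\tau)\xi_\tau\to S_+/\alpha$. As $S_+$ is non-degenerate, $\omega(1)=0$ in both cases. By symmetry, $\omega(0)=0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bellini et~al.(2014)]{bellini} Bellini, F., Klar, B., M\"uller, A. and Rosazza Gianin, E. (2014). Generalized quantiles as risk measures. {\sl Insurance Math. Econom.} 54, 41--48.
\bibitem[Bingham et~al.(1987)]{bgt} Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). {\sl Regular Variation}. Cambridge University Press.
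\bibitem[Daouia et~al.(2020)]{dgs} Daouia, A., Girard, S. and Stupfler, G. (2020). Tail expectile process and risk assessment. {\sl Bernoulli} 26, 531--556.
\bibitem[del Barrio et~al.(1999)]{bgm} del Barrio, E., Gin\'e, E. and Matr\'an, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. {\sl Ann. Probab.} 27, 1009--1071.
\bibitem[Feller(1971)]{feller} Feller, W. (1971). {\sl An Introduction to Probability Theory and Its Applications, Vol.~II}, 2nd ed. Wiley.
\bibitem[Ferger(2025)]{ferger} Ferger, D. (2025). Minimizers of U-processes and their domains of attraction. arXiv:2503.14467.
\bibitem[Holzmann and Klar(2016)]{hk} Holzmann, H. and Klar, B. (2016). Expectile asymptotics. {\sl Electron. J. Stat.} 10, 2355--2371. arXiv:1509.06866.
\bibitem[Kallenberg(2002)]{kallenberg} Kallenberg, O. (2002). {\sl Foundations of Modern Probability}, 2nd ed. Springer.
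\bibitem[Kr\"atschmer and Z\"ahle(2017)]{kz} Kr\"atschmer, V. and Z\"ahle, H. (2017). Statistical inference for expectile-based risk measures. {\sl Scand. J. Stat.} 44, 425--454.
\bibitem[Ledoux and Talagrand(1991)]{lt} Ledoux, M. and Talagrand, M. (1991). {\sl Probability in Banach Spaces}. Springer.
\bibitem[Lee et~al.(2026)]{lzw} Lee, Y., Zummo, J. and Wu, W.B. (2026). Limit theory for online expectile estimation under short and long range dependence. arXiv:2610.16030.
\bibitem[Newey and Powell(1987)]{newey} Newey, W.K. and Powell, J.L. (1987). Asymmetric least squares estimation and testing. {\sl Econometrica} 55, 819--847.
\bibitem[Sato(1999)]{sato} Sato, K. (1999). {\sl L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
\bibitem[Smirnov(1952)]{smirnov} Smirnov, N.V. (1952). Limit distributions for the terms of a variational series. {\sl Amer. Math. Soc. Translation} 67.
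\bibitem[Ziegel(2016)]{ziegel} Ziegel, J.F. (2016). Coherence and elicitability. {\sl Math. Finance} 26, 901--918.
\bibitem[Zwingmann and Holzmann(2020)]{zh} Zwingmann, T. and Holzmann, H. (2020). Weak convergence of quantile and expectile processes under general assumptions. {\sl Bernoulli} 26, 323--351.
\end{thebibliography}
\end{document}
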